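\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\begin{document}

\title{\bf On the Equilibria Selected by Noisy Best Response in Load Balancing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inefficiency ratio of stable equilibria (IRSE) on identical machines is defined through minimizers of the potential, and lies between $7/6$ and $4/3$. We study when logit dynamics deliver this guarantee, letting the rationality of a job of weight $w$ be proportional to $w^\theta$. For every $\theta\in[0,1)$, including the standard case of equal noise, stochastically stable states can have a ratio arbitrarily close to $8/5$. For $\theta=1$ and fixed $\varepsilon>0$, the ratio $\mathrm{IRSE}+\varepsilon$ is reached with high probability in polynomial time, provided that the noise level is suitably chosen and the noise is switched off at the end. We also show that the IRSE is a computable number. Its exact value remains open.
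\end{abstract}

\section{Introduction}

In a load balancing game every job belongs to a player who wants it on a lightly loaded machine. On $m$ identical machines, the makespan of a pure Nash equilibrium can be $2-\frac{2}{m+1}$ times the optimum \cite{FH}. Asadpour and Saberi \cite{AS} proposed to consider only the equilibria that survive a small amount of noise. Their \emph{inefficiency ratio of stable equilibria (IRSE)} is the worst makespan ratio of an allocation that minimizes the sum of the squared loads. They bounded it by $3/2$. Mamageishvili and Penna \cite{MP} proved $7/6\le\mathrm{IRSE}\le4/3$ and conjectured that the lower bound is tight.

These are theorems about minimizers of a potential. Their game-theoretic interest comes from the expectation, expressed in \cite{MP}, that noisy players find allocations of this quality by themselves. We examine that expectation:

\begin{quote}
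\emph{Do noisy best responses lead to a makespan within the IRSE of the optimum, and do they get there in polynomial time?}
\end{quote}

The answer depends on how the noise varies with the weight of a job. Suppose that a job of weight $w$ chooses a machine with probability proportional to $\exp(-\beta w^\theta\cdot\text{load})$. The case $\theta=0$ is the standard logit dynamics of the game, in which all players have the same noise. The case $\theta=1$ is the one known to select the potential minimizers.

\begin{itemize}
\item For every $\theta\in[0,1)$ the answer is \emph{no}, even in the long run. Stochastically stable states can have a ratio arbitrarily close to $8/5$ (Section~\ref{sec:lower}).
\item The IRSE is approximately \emph{local}. An allocation whose ratio exceeds $\mathrm{IRSE}+\varepsilon$ can be substantially improved, in potential, on a number of machines that depends only on $\varepsilon$. Moreover, the IRSE can be computed to any precision (Section~\ref{sec:local}).
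\item For $\theta=1$ the answer is \emph{yes}, up to any fixed $\varepsilon$ and with high probability, for arbitrary weights and from any initial allocation. Here $\beta$ is of order $\log n$ for $n$ jobs and must avoid a small exceptional set, and the noisy phase is followed by a short noiseless one (Section~\ref{sec:upper}).
\end{itemize}

\subsection{Significance of the results and related work}

Logit dynamics select the potential minimizers in exact potential games \cite{Blume}. Al\'os-Ferrer and Netzer \cite{AN} showed that this can fail beyond that class, and load balancing games have only a weighted potential. Our lower bound shows that the failure affects the quality of the outcome: neither $4/3$ nor $3/2$ is a valid bound for the standard dynamics. It also shows that the worst-case ratio is discontinuous in the noise model, being at least $8/5$ for all $\theta\in[0,1)$ and at most $4/3$ at $\theta=1$. The theorems of \cite{AS,MP} on potential minimizers are not affected.

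The closest negative result is by Penna \cite{Penna}, who showed that the guarantee is lost when players may revise \emph{simultaneously}. As in his construction, our bad equilibrium has two large jobs on one machine and many small jobs elsewhere. Our players move one at a time, so this equilibrium has to be built through a sequence of intermediate equilibria. The accounting for such a sequence follows the step-by-step argument of Ellison \cite{Ellison}.

For $\theta=1$, stochastic stability alone gives no useful time bound, and minimizing the potential is strongly NP-hard. Ferraioli and Ventre \cite{FV} proved that logit dynamics quickly reach metastable distributions in a class of potential games. We need to control the makespan as well. We do this with the \emph{locally stationary distributions} of Liu, Mohanty, Raghavendra, Rajaraman and Wu \cite{LMRRW}, which turn local optimality arguments into guarantees for slowly mixing chains. The repacking lemma behind our local argument is in the spirit of the bounded migration results of Sanders, Sivadasan and Skutella \cite{SSS}, and uses the Steinitz lemma as in \cite{EW}. For minimum spanning trees, simulated annealing is known to be an approximation scheme \cite{DRW}.

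\section{Preliminaries}

There are $n$ jobs of positive weights $w_1,\dots,w_n$ and $m$ identical machines. In an allocation $x$, the load of machine $j$ is $l_j$, and $l_j^{-i}$ is its load without job $i$. The \emph{makespan} is the largest load, and $\mathrm{OPT}$ is its minimum over all allocations. A \emph{best response} of job $i$ is a machine minimizing $l_j^{-i}$. In an \emph{equilibrium} every job is on a best response. Best responses never increase the makespan or the \emph{potential}
\[
\Phi(x)=\tfrac12\sum_j l_j^2 .
\]
A \emph{potential optimum} minimizes $\Phi$. We write $\rho$ for the IRSE, the supremum of makespan$/\mathrm{OPT}$ over all potential optima of all instances. Our proofs only use $1\le\rho\le2$.

In the \emph{logit dynamics} with parameters $\theta$ and $\beta$, every job revises at the rings of its own Poisson clock of rate one. A revising job $i$ chooses machine $j$ with probability
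\begin{equation}\label{eq:logit}
\frac{\exp(-\beta w_i^\theta\, l_j^{-i})}{\sum_{j'}\exp(-\beta w_i^\theta\, l_{j'}^{-i})}.
\end{equation}
An allocation is \emph{stochastically stable} if its stationary probability has a positive limit as $\beta\to\infty$. For $\theta=1$ the chain is reversible with stationary distribution $\pi\propto e^{-\beta\Phi}$, so these allocations are the potential optima.

The \emph{resistance} of the move of $i$ to $j$ is $w_i^\theta(l_j^{-i}-\min_{j'}l_{j'}^{-i})$. A \emph{class} is a recurrent class of the chain that uses only moves of resistance zero. The resistance $r(E,E')$ between two classes is the least total resistance of a path from $E$ to $E'$. Let $\gamma(E)$ be the least resistance of a spanning tree on the classes directed towards $E$. By Young's theorem \cite{Young}, the stochastically stable states are the members of the classes that minimize $\gamma$.

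Take an optimal tree for $E$, add the edge $E\to E'$, and delete the edge leaving $E'$. This gives
\begin{equation}\label{eq:tree}
\gamma(E')\le\gamma(E)+r(E,E')-\min_{E''\ne E'}r(E',E'').
\end{equation}

\section{Lower bound for $\theta<1$}\label{sec:lower}

\begin{theorem}\label{th:lower}
For every $\theta\in[0,1)$ and $\varepsilon>0$ there is an instance with a stochastically stable allocation of makespan at least $(8/5-\varepsilon)\,\mathrm{OPT}$.
\end{theorem}

The idea is as follows. A job that leaves an overloaded machine can land next to a larger job and push that job into the place it has just left. This costs no more resistance than removing the overload, so the overload can grow step by step.

\begin{proof}
Assume $\varepsilon\le1/100$, let $q$ be a large integer, and put
\[
t=\lfloor\varepsilon q\rfloor,\qquad L=5q,\qquad d=q+t,\qquad m=8q .
\]
There are five \emph{large} jobs, of weights $s,b,c,a,a$, where
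\[
s=\Big\lfloor\big((3.5q)^\theta d\big)^{1/(1+\theta)}\Big\rfloor+1,\qquad b=2q-t,\qquad c=3q-t,\qquad a=4q-t=L-d .
\]
Note that $d+1\le s\le1.9q$, and that consecutive terms of $s,b,c,a$ differ by at most $q$. We add \emph{unit} jobs until the total weight is $mL+6q$. Then $\mathrm{OPT}=L+1$, and every allocation has a machine of load at most $L$. By symmetry we may identify allocations that differ by a permutation of the machines or of jobs of equal weight.

\paragraph{The classes.} A \emph{placement} $P$ is an assignment of the large jobs in which no job $a$ shares its machine with two other large jobs. Every equilibrium induces a placement, since $a+b>L$. In a placement, each machine is of one of two kinds:
\begin{itemize}
\item It is \emph{high} if its large jobs are $\{a,z\}$ with $z\in\{s,b,c,a\}$, or $\{s,b,c\}$. These weigh at least $L+1$.
\item Otherwise it is \emph{low}, and its large jobs weigh at most $L-2t$.
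\end{itemize}
The large jobs weigh less than $15q$ in total. Hence the amounts by which they exceed $L$ on the high machines add up to less than $5q$.

Let $E_P$ consist of the allocations with placement $P$ in which high machines have no unit jobs and low machines have load $L$ or $L+1$. Suppose that an allocation has placement $P$ and that no unit job can improve. If its minimum load were below $L$, every machine with a unit job would have load at most $L$, and the total weight would be less than $mL+5q$. So the minimum load is $L$, and the allocation is in $E_P$. In particular, best responses of unit jobs lead to $E_P$ from every allocation with placement $P$.

Consider a large job $w$ in $P$. Let $B$ be the maximum of $L+1$ and the weight of the large jobs on its machine, and define its \emph{gap} as $g=L-(B-w)$. The gap is $w-1$ on a low machine, and it is $d$ for a job that shares its machine with an $a$. The smallest possible gap is $2t$, for $s$ in $\{s,b,c\}$.

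As all gaps are positive, the only moves of resistance zero in $E_P$ take a unit job from load $L+1$ to a machine of load $L$. These moves stay in $E_P$ and connect it. The classes are therefore exactly the sets $E_P$.

\paragraph{Leaving a class.} Let $\psi(l)=(l-L)(l-L-1)/2$. With $B$ and $g$ as above, define
\begin{equation}\label{eq:exit}
e(P,w)=\min_{h,h'\in\mathbb Z_{\ge0}}\Big[\psi(B+h)-\psi(B)+\psi(L-h')+w^\theta\max(g-h-h',0)\Big].
\end{equation}
We postpone the proof of the following lemma.

\begin{lemma}\label{le:exit}
For all large enough $q$ the following hold.
\begin{enumerate}
\item $w^\theta g-w^{2\theta}\le e(P,w)\le w^\theta g$. If $\theta=0$, then $e(P,w)=g$.
\item A path from $E_P$ in which $w$ is the first large job to change machine has resistance at least $e(P,w)$.
\item For every low machine $M$ not containing $w$, there is such a path of resistance exactly $e(P,w)$ that ends with the move of $w$ to $M$. Just before this move, the machine of $w$ has load $B+h$ and $M$ has load $L-h'$, where $h,h'\ge0$ and $h+h'\le t$. All other loads are at least $L$.
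\end{enumerate}
\end{lemma}

Put $e(P)=\min_w e(P,w)$. By part 2, every path from $E_P$ to another class has resistance at least $e(P)$.

Let $\kappa$ be the value of \eqref{eq:exit} for the job $s$ on a low machine, which does not depend on $P$. By part 1, $\kappa=d$ if $\theta=0$, and $\kappa=(1+o(1))(3.5q)^\theta d$ if $0<\theta<1$. Since $c<3.1q$ and $a>3.9q$, part 1 gives the following in both cases.
\begin{itemize}
\item We have $e(P,w)\ge\kappa$ if $w$ is on a low machine or if $w=a$.
\item We have $e(P,w)\le\kappa$ if $w\in\{s,b,c\}$ shares its machine with an $a$, or if $w=s$ is in $\{s,b,c\}$.
\end{itemize}
So if $P$ has a high machine other than $\{a,a\}$, then $e(P)\le\kappa$, and $e(P)$ is attained by a job $w\ne a$ on such a machine. Otherwise $e(P)=\kappa$, attained by $s$.

\paragraph{Building the bad equilibrium.} Call a transition $P\to P'$ \emph{cheap} if $r(E_P,E_{P'})=e(P)$. Start from a placement $P_0$ whose class is stochastically stable. As long as there is a high machine other than $\{a,a\}$, take a job on such a machine that attains $e(P)$. Move it to a machine without large jobs, and let the unit jobs best respond. This transition is cheap by part 3. It increases the number of machines with a large job, so the process stops.

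If $\{a,a\}$ is not present at this point, there is no high machine at all. We then move $s$ to a machine $A$ containing an $a$, which is again cheap.

Now suppose that $A=\{a,z\}$ is the only high machine and $z\ne a$. Let $z'$ be the successor of $z$ in the list $s,b,c,a$, where the last entry is the other job $a$. The job $z'$ is on a low machine $M$. By part 3 we can move $z$ to $M$ with total resistance $e(P,z)=e(P)$. After this move $A$ has load $a+h$, while the load of $M$ without $z'$ is
\[
L-h'+z-z'\ \ge\ L-q-h'\ =\ a+t-h'\ \ge\ a+h .
\]
All other loads are at least $L$, so $A$ is a best response for $z'$. We move $z'$ there and let the unit jobs best respond. This is a cheap transition to a placement whose only high machine is $\{a,z'\}$.

In every case, cheap transitions lead from $P_0$ to a placement $P^*$ whose only high machine is $\{a,a\}$. Summing \eqref{eq:tree} along them gives
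\[
\gamma(E_{P^*})\le\gamma(E_{P_0})+e(P_0)-e(P^*)\le\gamma(E_{P_0}),
\]
because $e(P_0)\le\kappa=e(P^*)$. Hence $E_{P^*}$ is stochastically stable. Its ratio is $(8q-2t)/(5q+1)$, which is at least $8/5-\varepsilon$ for large $q$.
\end{proof}

\subsection{Proof of Lemma~\ref{le:exit}}

Since $B\ge L+1$, we have
\begin{equation}\label{eq:psi}
\psi(B+h)-\psi(B)\ge\frac{h(h+1)}2\qquad\text{and}\qquad\psi(L-h')=\frac{h'(h'+1)}2 .
\end{equation}
The upper bound in part 1 is the choice $h=h'=0$. The lower bound follows from $h^2/2-w^\theta h\ge-w^{2\theta}/2$, and the claim for $\theta=0$ from $h(h+1)/2\ge h$.

For part 2, note that $\Phi-\sum_j\psi(l_j)$ is constant. The resistance of a move of a unit job is at least the change in $\Phi$. Hence the resistance spent before $w$ moves is at least the increase of $\sum_j\psi(l_j)$. While the placement is $P$, no term of this sum is below its value in $E_P$.

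Just before $w$ moves, let $h\ge0$ be the amount by which its machine exceeds $B$, and let $h'\ge0$ be the amount by which its destination is below $L$. These two machines contribute at least $\psi(B+h)-\psi(B)+\psi(L-h')$ to the increase. The move itself has resistance at least $w^\theta\max(g-h-h',0)$.

For part 3, take $h,h'$ attaining \eqref{eq:exit}. By \eqref{eq:psi} and part 1 they are $O(q^{(1+\theta)/2})$. As $\theta<1$, this gives $h+h'\le t<g$ for large $q$. Let $y$ be an allocation with placement $P$ in which the machine of $w$ has load $B+h$, machine $M$ has load $L-h'$, the other high machines have no unit jobs, and the other low machines have load $L$ or $L+1$. It exists because the required number of low machines of load $L+1$ lies between $q-t-1$ and $6q+t$.

Best responses of unit jobs lead from $y$ to $E_P$. The reverse of such a move has resistance exactly equal to its increase of $\Phi$. The reversed path therefore reaches $y$ with resistance $\psi(B+h)-\psi(B)+\psi(L-h')$. In $y$, the best response of $w$ is its own machine, so its move to $M$ has resistance $w^\theta(g-h-h')$. \qed

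\section{Locality of the IRSE}\label{sec:local}

The upper bound of \cite{MP} rearranges only a few machines, and its authors remark that a tight bound needs global properties. We show that local properties suffice up to any $\varepsilon$, whatever the value of $\rho$ is.

\begin{theorem}\label{th:local}
For every $\varepsilon\in(0,1)$ there is a $k\ge2$ such that the following holds. If $\mathrm{OPT}\le1$ and $x$ has makespan at least $\rho+\varepsilon$, then $\Phi(x)$ can be decreased by $\varepsilon^2/16$ by reallocating jobs among at most $k$ machines.
\end{theorem}

The proof uses two lemmas.

\begin{lemma}\label{le:repack}
For every integer $q\ge1$ there is a computable $k(q)$ such that the following holds. If $\mathrm{OPT}\le1$ and all loads of $x$ are at most $4$, then every machine belongs to a set $S$ of at most $k(q)$ machines whose jobs fit on $S$ with makespan at most $1+4/q$.
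\end{lemma}

\begin{proof}
Call a job small if its weight is below $1/q$. Give every other job $i$ the type $\lfloor q^2w_i\rfloor$. Fix an allocation $x^*$ of makespan at most $1$, and let $s_j$ and $s_j^*$ be the weights of the small jobs on machine $j$ in $x$ and in $x^*$.

Let the vector $u_j$ list the number of jobs of each type on $j$ in $x$, followed by $\lceil qs_j\rceil$. Define $u_j^*$ from $x^*$ in the same way, with last coordinate $\lceil qs_j^*\rceil+1$. The last coordinates of the $u_j^*$ add up to at least those of the $u_j$. Lower them, keeping them nonnegative integers, until $\sum_j(u_j-u_j^*)=0$. The differences $u_j-u_j^*$ are integer vectors in $[-4q,4q]^p$, where $p=q^2-q+2$.

The Steinitz lemma \cite{GS} states that vectors of norm at most $\Delta$ in $\mathbb R^p$ with sum zero can be ordered so that all partial sums have norm at most $p\Delta$. In a minimal nonempty family with sum zero, the nonempty partial sums are distinct. Such a family of our vectors thus has at most $k(q)=(8qp+1)^p$ members. Partition the machines into minimal families, and let $S$ be one of them.

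Reallocate the typed jobs of $S$ according to the vectors $u_j^*$. Machine $j$ gets at most $q$ of them, of total weight at most $1-s_j^*+1/q$. The small jobs of $S$ weigh at most $\sum_{j\in S}(s_j^*+2/q)$, so the average load on $S$ is at most $1+3/q$. Adding the small jobs one by one to a least loaded machine of $S$ gives makespan at most $1+4/q$.
\end{proof}

\begin{lemma}\label{le:robust}
If $\delta>0$ and $x$ has makespan $l\ge\rho\,\mathrm{OPT}+\delta$, then $\min\Phi\le\Phi(x)-\delta^2/4$.
\end{lemma}

\begin{proof}
Shrink the jobs on a most loaded machine proportionally, by a total of $u=\delta/2$. Let $\Phi'$ be the potential of the new instance, and let $y$ minimize it. The optimum makespan has not increased, so the loads of $y$ in the new instance are at most $\rho\,\mathrm{OPT}$. Restoring the weights gives
\[
\Phi(y)\le\Phi'(y)+u\rho\,\mathrm{OPT}+\frac{u^2}2\le\Phi'(x)+u\rho\,\mathrm{OPT}+\frac{u^2}2=\Phi(x)-u(l-\rho\,\mathrm{OPT})+u^2 .
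\]
The last expression is at most $\Phi(x)-\delta^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
A machine of load above $4$ contains a bundle of jobs of weight $u\in[1/2,1]$. Moving this bundle to a least loaded machine decreases $\Phi$ by at least $u(4-1-u)\ge1$.

If all loads are at most $4$, apply Lemma~\ref{le:repack} with $q=\lceil16/\varepsilon\rceil$ to a most loaded machine. Since $\rho(1+4/q)\le\rho+\varepsilon/2$, Lemma~\ref{le:robust} applies with $\delta=\varepsilon/2$ to the instance formed by $S$ and its jobs.
\end{proof}

\begin{corollary}
There is an algorithm that, given a rational $\varepsilon>0$, computes the IRSE within $\varepsilon$.
\end{corollary}

\begin{proof}
Let $\rho_N$ be the IRSE over instances with at most $N$ jobs and $N$ machines. It is defined by a first-order formula over the reals, so it is computable by Tarski's decision procedure \cite{Tarski}.

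Take a potential optimum with $\mathrm{OPT}=1$. Restrict it to the set $S$ given by Lemma~\ref{le:repack} for a most loaded machine. On each machine, merge pairs of jobs lighter than $1/q$ for as long as possible. The result is still a potential optimum, with the same makespan and at most $N=k(q)(2q+1)$ jobs.

The merged jobs are lighter than $2/q$. Place the original jobs of weight at least $1/q$ as in Lemma~\ref{le:repack}, and the others greedily. This gives makespan at most $1+6/q$. Hence $\rho_N\le\rho\le(1+6/q)\rho_N$.
\end{proof}

\section{Upper bound in polynomial time for $\theta=1$}\label{sec:upper}

From now on $\theta=1$, $2\le m\le n$, and the weights are scaled so that $\mathrm{OPT}=1$. \emph{Switching the noise off} means that every revising job chooses a best response, with ties broken arbitrarily.

\begin{theorem}\label{th:upper}
For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Every instance has an exceptional set $X\subset(0,\infty)$ with $\int_X d\beta/\beta\le C$. Let $\beta\ge C\ln n$ be outside $X$, and let $T\ge e^{C\beta}$. Run the logit dynamics from any allocation, and switch the noise off at time $T$. Then, with probability at least $1-1/n$, the makespan is at most $\rho+\varepsilon$ at all times from $T+C$ on.
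\end{theorem}

In particular, draw $\ln\beta$ uniformly from the interval of length $C/\varepsilon$ that starts at $\ln(C\ln n)$. Then $\beta\notin X$ with probability at least $1-\varepsilon$, for every instance, and $e^{C\beta}$ is polynomial in $n$. The degree of the polynomial depends on $\varepsilon$ and is very large.

\begin{proof}
Let $k$ be given by Theorem~\ref{th:local} for $\varepsilon/2$, and put
\[
\delta=\varepsilon^2/128,\qquad\Lambda=4k,\qquad K=4k\Lambda\ln k/\delta .
\]
Choose $\eta>0$ so small that $2\Lambda\eta\le\delta$ and $3\eta+5\eta\ln(1/\eta)\le\varepsilon/2$. The constant $C$ is taken large in terms of all of these.

A job is \emph{mobile} if $\beta w_i\ge K$, and is \emph{dust} otherwise. Dust with $\beta w_i\le\eta/8$ is \emph{fine}. Let $D\le1$ be the total weight of the fine dust divided by $m$. Let $X$ be the set of $\beta$ for which the dust that is not fine weighs more than $\eta e^{-K}m/4$. Each job is dust but not fine on an interval of $\ln\beta$ of length $\ln(8K/\eta)$, and the total weight is at most $m$. Hence
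\[
\int_X d\beta/\beta\le4e^K\ln(8K/\eta)/\eta\le C.
\]

A \emph{repair} of an allocation is a sequence of moves of distinct mobile jobs, within a set of at most $k$ machines, that decreases $\Phi$ by at least $\delta$ overall. We also require that every machine receiving a job has load at most $\Lambda$ throughout the sequence. The proof rests on three lemmas, which are proved below.

\begin{lemma}\label{le:repair}
For every $t\ge T/2$, the allocation at time $t$ has a repair with probability at most $n^{-10}$.
\end{lemma}

\begin{lemma}\label{le:dust}
With probability at least $1-1/(4n)$, at time $T$ every machine has load at most $4$, dust of weight at most $D+\eta$, and fine dust of weight at least $D-\eta$.
\end{lemma}

\begin{lemma}\label{le:off}
Suppose that the noise is switched off in an allocation as in Lemma~\ref{le:dust}, of makespan at most $B+D$, where $B\ge1+\varepsilon/2+\eta$. With probability at least $1-1/(2n)$, the makespan after time $t_0=\ln(1/\eta)$ is at most $B+2\eta+5\eta t_0$.
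\end{lemma}

With probability at least $1-1/(2n)$, the allocation at time $T$ is as in Lemma~\ref{le:dust} and has no repair. Let $y_j$ and $d_j$ be the weights of the mobile jobs and of the dust on machine $j$.

Suppose that some $y_j\ge\rho+\varepsilon/2$. Theorem~\ref{th:local}, applied to the mobile jobs alone, gives a reallocation on at most $k$ machines that decreases $\frac12\sum_jy_j^2$ by at least $2\delta$. Let $y_j'$ be the new mobile loads. These machines carry a total load of at most $\Lambda$, and $\sum_j(y_j'-y_j)=0$. So the change in $\Phi$ is at most
\[
-2\delta+\sum_j(y_j'-y_j)(d_j-D)\le-2\delta+2\Lambda\eta\le-\delta .
\]
Moving every job directly to its new machine would then be a repair, a contradiction.

The makespan at time $T$ is therefore at most $B+D$ with $B=\rho+\varepsilon/2+\eta$. Lemma~\ref{le:off} and the choice of $\eta$ give the bound $\rho+\varepsilon$ at time $T+t_0$. Later best responses preserve it.
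\end{proof}

\subsection{Proof of Lemma~\ref{le:repair}}

Let $\nu_t$ be the distribution at time $t$, let $f_t=\nu_t/\pi$, and let $Q(u,v)$ be the transition rates. Put
\[
\mathcal E_t=\sum_{u\ne v}\pi(u)Q(u,v)\Big(\sqrt{f_t(u)}-\sqrt{f_t(v)}\Big)^2 .
\]
As in \cite{LMRRW}, we follow the relative entropy of $\nu_t$ with respect to $\pi$. By reversibility, its derivative is
\[
-\frac12\sum_{u\ne v}\pi(u)Q(u,v)\big(f_t(u)-f_t(v)\big)\ln\frac{f_t(u)}{f_t(v)}\ \le\ -2\mathcal E_t ,
\]
where we used $(\alpha-\alpha')\ln(\alpha/\alpha')\ge4(\sqrt\alpha-\sqrt{\alpha'})^2$. The relative entropy is nonnegative, and it starts at no more than $\ln(1/\min\pi)\le H:=n\ln m+\beta m^2$. Hence $\int_0^\infty\mathcal E_t\,dt\le H$.

Let $\mathcal R$ be the set of allocations that have a repair. Fix one repair for each $x\in\mathcal R$, and let $x'$ be its result. We count the fixed repairs that pass through a given allocation $u$. There are at most $m^k$ choices for the set of machines. The jobs moved so far are mobile, and they lie on machines of this set that have load at most $\Lambda$ in $u$. There are at most $k\Lambda\beta/K$ such jobs, and their original machines determine $x$. The count is thus at most
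\[
M:=m^kk^{k\Lambda\beta/K}=m^ke^{\beta\delta/4}\le e^{\beta\delta/2}.
\]

For every move $(u,v)$ in the repair of $x$ we have $\Phi(u)\le\Phi(x)+k\Lambda^2/2$ and $Q(u,v)\ge e^{-\beta\Lambda}/m$. Therefore $\pi(x)\le me^{\beta k\Lambda^2}\pi(u)Q(u,v)$. Also $\pi(x)\le e^{-\beta\delta}\pi(x')$. A repair has at most $n$ moves, so the Cauchy--Schwarz inequality gives
\begin{align*}
\nu_t(\mathcal R)&\le2\sum_{x\in\mathcal R}\pi(x)f_t(x')+2\sum_{x\in\mathcal R}\pi(x)\Big(\sqrt{f_t(x)}-\sqrt{f_t(x')}\Big)^2\\
&\le2Me^{-\beta\delta}+2nmMe^{\beta k\Lambda^2}\mathcal E_t .
\end{align*}

Given $t$, choose $t'\in[t,t+t^{1/4}]$ with $\mathcal E_{t'}\le Ht^{-1/4}$. The distributions $\nu_t$ and $\nu_{t'}$ arise from the same discrete chain, run for Poisson numbers of steps with means $nt$ and $nt'$. Their total variation distance is at most that of the two Poisson distributions, which is at most $\sqrt{nt'}-\sqrt{nt}\le\sqrt n\,t^{-1/4}$. Thus
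\[
\nu_t(\mathcal R)\le2e^{-\beta\delta/2}+\big(2nmMe^{\beta k\Lambda^2}H+\sqrt n\big)\,t^{-1/4}.
\]
For $\beta\ge C\ln n$, $t\ge e^{C\beta}/2$ and large $C$, this is at most $n^{-10}$. \qed

\subsection{Proof of Lemma~\ref{le:dust}}

We use the following Chernoff bound. Let $Y_1,Y_2,\dots$ be indicator variables attached to dust jobs, and let $\mu=\sum_iw_ip_i\le2$. If $Y_i=1$ has probability at most $p_i$ given the earlier indicators, then
\begin{equation}\label{eq:chernoff}
\Pr\Big[\sum_iw_iY_i\ge\mu+\eta/2\Big]\le\exp\big(-\eta^2\beta/(32K)\big)\le n^{-11}.
\end{equation}
If these probabilities are at least $p_i$, the same bound holds for the event $\sum_iw_iY_i\le\mu-\eta/2$. Both follow from the exponential moment with parameter $\pm\eta\beta/(8K)$, using $w_i\le K/\beta$ and $e^z\le1+z+z^2$ for $|z|\le1$.

Put $\tau=11\ln n\le T/2$ and fix $t\ge T/2$. Except with probability $n^{-10}$, every job revises in $[t-\tau,t]$. Condition on clock times for which this is so, and order the jobs by their last revision before $t$.

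The average load is at most $1$. By convexity, the denominator in \eqref{eq:logit} is at least $me^{-\beta w_i}$. Hence job $i$ chooses any given machine with probability at most $p_i=e^{\beta w_i}/m$, whatever the history. As $\beta\notin X$, the sum of $w_ip_i$ over the dust is at most $e^{\eta/8}D+\eta/4\le D+\eta/2$. By \eqref{eq:chernoff}, all machines have dust at most $D+\eta$ at time $t$, except with total probability $2n^{-10}$.

A machine with load above $4$ and dust at most $2$ contains a bundle of mobile jobs of weight in $[1/2,1]$. Moving it to a least loaded machine is a repair. By Lemma~\ref{le:repair}, the makespan at time $t$ exceeds $4$ with probability at most $3n^{-10}$. So the expected number of revisions in $[T-\tau,T]$ made from an allocation of makespan above $4$ is at most $3\tau n^{-9}$.

For the lower bound, condition on the clock times again, with $t=T$, and fix a machine $j$. For a fine job $i$, let $Y_i=1$ if its last revision chooses $j$ or is made from an allocation of makespan above $4$. By \eqref{eq:logit}, this has conditional probability at least $e^{-4\beta w_i}/m\ge(1-\eta/2)/m$. So $\sum_iw_iY_i\ge D-\eta$, except with probability $n^{-11}$. The failure probabilities add up to at most $4n^{-10}+3\tau n^{-9}\le1/(4n)$. \qed

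\subsection{Proof of Lemma~\ref{le:off}}

Measure the time $s$ from the moment when the noise is switched off. Let $U_j(s)$ be the weight of the fine jobs that start on machine $j$ and have not yet revised. This is a sum of independent terms, with mean at least $De^{-s}-\eta$. Apply the Chernoff bound at the multiples of $\eta$ in $[0,t_0+\eta]$, and use that $U_j$ is nonincreasing. For large $C$, except with probability $1/(4n)$,
\begin{equation}\label{eq:U}
U_j(s)\ge De^{-s}-3\eta\qquad\text{for all }j\text{ and all }s\le t_0 .
\end{equation}

Put $z_j=\exp\big(\beta(l_j-B-De^{-s})\big)$ and $Z=\sum_jz_j$, so that $Z(0)\le m$. By convexity, no best response increases $Z$. The passage of time increases $z_j$ at rate $\beta De^{-s}z_j$. This rate is at most $\beta$ if $l_j\le B$.

Suppose that $l_j>B$. A revising fine job of weight $w\le\eta$ on $j$ moves to a machine $j'$ of load at most $1$. This decreases $Z$ by
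\[
(1-e^{-\beta w})(z_j-e^{\beta w}z_{j'})\ \ge\ \beta w(1-\eta)(1-e^{-\beta\varepsilon/2})z_j\ \ge\ \beta w(1-2\eta)z_j .
\]
While \eqref{eq:U} holds, the fine jobs on $j$ therefore decrease $Z$ at an expected rate of at least $\beta(De^{-s}-5\eta)z_j$.

Altogether, the drift of $Z$ is at most $5\eta\beta Z+\beta m$. Hence $e^{-5\eta\beta s}Z(s)-\beta ms$, stopped when \eqref{eq:U} first fails, is a supermartingale on $[0,t_0]$. Since $De^{-t_0}\le\eta$, a load above $B+2\eta+5\eta t_0$ at time $t_0$ implies $e^{-5\eta\beta t_0}Z(t_0)\ge e^{\beta\eta}$. By Markov's inequality, this happens together with \eqref{eq:U} with probability at most $m(1+\beta t_0)e^{-\beta\eta}\le1/(4n)$. \qed

\section{Conclusions}

The IRSE describes what noisy players achieve when their rationality is proportional to their weight, and in that case its guarantee can be approached in polynomial time. For every exponent in $[0,1)$, stochastically stable states can violate the guarantee.

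The constant $\rho$ in Theorem~\ref{th:upper} cannot be lowered. Take a potential optimum of ratio close to $\rho$, and slightly shrink one job on a most loaded machine. This lowers the potential by more in allocations where the machine of that job is more loaded, so \emph{all} potential optima now have ratio close to $\rho$. For large $\beta$ and $T$ the dynamics concentrate on them. The noiseless phase cannot be omitted either. With one job of weight $1$ and fine dust of total weight $m-1$, Lemma~\ref{le:dust} gives a makespan of at least $2-1/m-\eta$ at time $T$.

We have not settled the conjecture $\mathrm{IRSE}=7/6$ of \cite{MP}. By Theorem~\ref{th:upper}, any better upper bound on the IRSE is also a polynomial-time guarantee for the dynamics studied there. The exact ratio for $\theta\in[0,1)$, which lies between $8/5$ and $2$, and the case $\theta>1$ are also open.

\end{document}
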